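# Minimum repair traffic for information storage under persistent noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

A noisy memory must be rewritten if it is to last. Repair need not undo the errors that occurred, because it can steer the memory to any configuration carrying the same message. Can this freedom reduce the number of rewrites? Here we show that it cannot, for classical binary registers subject to independent symmetric noise and decoded without auxiliary information. Long-term retention of $K$ bits at fixed density and noise rate $\lambda$ requires asymptotically at least $\lambda K$ repair flips per unit time. The bound allows arbitrary codes, noiseless controllers, unlimited repair speed and simultaneous flips. Above this floor, we determine the exact minimum dissipation in the limit of large size and long duration, for every density below one, every traffic budget and every limit on the number of bits changed at once. Autonomous linear-code memories with idealized nonlocal repair approach this minimum. The dissipation diverges logarithmically at the floor, and at a fixed budget redundancy helps only up to a finite amount. The converse rests on a sharp inequality on the hypercube that contains both the edge-isoperimetric and the modified logarithmic Sobolev inequality.

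Maintaining information uses up writes as well as free energy. Scrubbing wears out memory cells of limited endurance[1], and the number of transitions, called traffic or dynamical activity, is a basic kinetic resource in nonequilibrium physics[2]. Coding can save writes when data are updated[3]: one well-chosen flip among $2^k-1$ cells sets a $k$-bit Hamming syndrome to any other value. Scrubbing codes for flash memory move a damaged word to a different representative of its message[4]. It is therefore natural to ask how few writes suffice to keep a message unchanged.

Tanabe[5] recently found the capacity and minimum dissipation of memories in which repair flips one bit at a time, at a capped rate per bit. That converse relies on both restrictions, and does not cover a budget shared among cells or collective flips. Earlier studies treat the cost of maintaining a prescribed distribution[6] or refreshing a single bit[7]. Wasserstein speed limits relate activity and dissipation when the required transport of probability is given[8,9]. Here we find the least transport that any encoding requires, and its exact trade-off with dissipation. The memory model and the single-bit version of the attaining construction are due to Ref. 5. The main new element is the converse.

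## Physical model and traffic floor

A register $S$ of $M$ bits and auxiliary variables $A$ form a finite-state Markov jump process $Z=(S,A)$. Its initial state encodes a uniform $K$-bit message $X$. The generator may depend on time but is common to all messages, and the decoder sees only $S$. Noise flips each bit of $S$ independently at rate $\lambda>0$ and leaves $A$ unchanged.

Every other transition that changes $S$ is a repair. A repair may flip up to $\ell$ bits at once, where the width $\ell$ is a positive integer or infinity. No cap is placed on repair rates. The *traffic* $N$ is the expected total number of bits flipped by repairs during the storage interval $[0,\tau]$.

As in Ref. 5, $\Sigma_Z$ is the channel-resolved entropy production over that interval, in units of $k_{\mathrm B}$, for states even under time reversal. Entropy $H$ and mutual information $I$ are in nats, and $h_2$ is the binary entropy in bits.

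Our first result holds for every such memory, at every size and duration, even if repair is irreversible:

$$N+\frac M2\ \ge\ \frac{\lambda}{\ln2}\int_0^\tau I(X;S_t)\,dt. \qquad (1)$$

The term $M/2$ is the mean number of flips needed to write a word into a thermalized register.

Call a sequence of memories *reliable at density* $R\in(0,1)$ if $M\to\infty$, $K/M\to R$, $\lambda\tau\to\infty$, and the decoding error vanishes uniformly on $[0,\tau]$. The sequence has *budget* $a$ if $\limsup N/(\lambda K\tau)\le a$. Equation (1) and Fano's inequality imply $a\ge1$. Conversely, every $a>1$ is achievable at every such density, already with $\ell=1$.

The floor is thus the traffic that would be spent undoing every error on $K$ bare bits. It also constrains collective repair under the rate cap of Ref. 5. If each bit is flipped by repair at total rate at most $r$, then $N\le rM\tau$, so $R\le r/\lambda$ at any width.

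## Exact dissipation–traffic frontier

For $0<q<1/2$, define

$$x(q)=\ln\frac{1-q}{q},\qquad j(q)=\frac{1-2q}{1-h_2(q)}. \qquad (2)$$

The function $j$ increases strictly from $1$ to infinity. Let $q_R\in(0,1/2)$ satisfy $h_2(q_R)=1-R$. Let $\Phi_\ell(a,R)$ be the infimum of $\liminf\Sigma_Z/(\lambda K\tau)$ over sequences of width $\ell$ and budget $a$ that are reliable at density $R$. Our main result is that, for every $a>1$, $0<R<1$ and $1\le\ell\le\infty$,

$$\Phi_\ell(a,R)=\inf_{\substack{0<q\le q_R\\ j(q)<a}}\ j(q)\left[x(q)+\frac1\ell\ln\frac{a+j(q)}{a-j(q)}\right]. \qquad (3)$$

The second term is absent for $\ell=\infty$. At $a=1$ the normalized dissipation of every reliable sequence diverges.

Equation (3) describes a memory that uses $K/(1-h_2(q))$ of its cells, holds them at error fraction $q$, and abandons the rest to the noise. The net repair current per logical bit is $\lambda j(q)$. The first term is produced by the noise and the second by the repair. Collective flips divide the second term by $\ell$ and give no other advantage.

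At fixed $R$ and $\ell$, as $\varepsilon\downarrow0$,

$$\Phi_\ell(1+\varepsilon,R)=\Big(1+\frac1\ell\Big)\ln\frac1\varepsilon+\ln\ln\frac1\varepsilon+O(1). \qquad (4)$$

The divergence found in Ref. 5 occurs at capacity and comes from the repair channel. The divergence in equation (4) occurs at every density, and persists at unlimited width, where the repair channel contributes nothing.

A traffic budget also limits the useful redundancy. For finite $\ell$, drop the constraint $q\le q_R$ in equation (3). The objective diverges at both ends of its domain, so it has an interior minimizer $q_{\rm opt}$. Consequently $\Phi_\ell(a,R)$ is constant for $R\le R_{\rm opt}=1-h_2(q_{\rm opt})$. As $a\to\infty$ at fixed finite $\ell$,

$$R_{\rm opt}\sim\sqrt{\frac{3}{\ell a\ln2}},\qquad \Phi_\ell(a,R_{\rm opt})-4\ln2\sim8\ln2\,\sqrt{\frac{\ln2}{3\ell a}}. \qquad (5)$$

The useful number of cells per logical bit grows only as the square root of the budget.

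The optimal memory of Ref. 5 corresponds to $\ell=1$ and $q=q_R$, and need not be optimal for the traffic it uses. At $R=0.5$ and $r/\lambda=10$, it has $a\simeq2.84$ and dissipates $5.19$ in the units of equation (3). The same traffic at $q=0.06$ dissipates $4.90$. This design repairs 74% of the cells more quickly and ignores the others.

The trade-off has a finite-time form. Define

$$g(x)=\int_0^1\operatorname{artanh}\big(y\tanh(x/2)\big)\,dy. \qquad (6)$$

This function is increasing and concave, with $g(0)=0$, $g'(0)=1/4$ and $g(\infty)=\ln2$. Every memory in the model, of any width, satisfies

$$\lambda\int_0^\tau I(X;S_t)\,dt\ \le\ \Big(N+\frac M2\Big)\,g\!\left(\frac{\Sigma_Z+K\ln2}{N+M/2}\right). \qquad (7)$$

The bound $g\le\ln2$ gives equation (1). The bound $g(x)\le x/4$ gives the linear dissipation bound of Ref. 5, equation (S11), with its boundary term replaced by $-K\ln2$.

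## Attainability with autonomous coded repair

Fix a finite $\ell$ and $q<q_R$ with $j(q)<a$. Choose $R'$ with $R<R'<1-h_2(q)$ and $aR'>1-2q$. Place a $K$-dimensional linear code on $m=\lceil K/R'\rceil$ cells, and leave the other cells unrepaired.

A set of $\ell$ coded cells is flipped at rate $u$ if this lowers the Hamming distance to the code by exactly $\ell$. It is flipped at rate $v$ if this raises the distance by exactly $\ell$. There are no other repairs. The rates are

$$u=\frac{\lambda f_+(\ell-1)!}{m^{\ell-1}q^\ell},\qquad v=\frac{\lambda f_-(\ell-1)!}{m^{\ell-1}(1-q)^\ell},\qquad f_\pm=\frac{aR'\pm(1-2q)}2. \qquad (8)$$

The rule is time independent, uses no auxiliary variables, and includes the reverse of each transition.

For a suitable code and any $\lambda\tau$ growing polynomially in $M$, the probability that the nearest codeword ever changes tends to zero (Methods). The budget is $a$, and the limiting dissipation approaches the objective in equation (3) as $R'\uparrow1-h_2(q)$. For $\ell>1$ the aggregate dynamics need not obey detailed balance, so we use a drift estimate in place of the stationary analysis of Ref. 5.

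## Consequences for entropy inequalities on the hypercube

For a probability distribution $p$ on $\{-1,1\}^M$, write $s^i$ for $s$ with bit $i$ flipped, and set

$$D(p)=M\ln2-H(p),\qquad Lp(s)=\sum_i\big[p(s^i)-p(s)\big],$$

$$\mathcal F(p)=\sum_{\text{edges }\{s,s'\}}\big(p(s)-p(s')\big)\ln\frac{p(s)}{p(s')}.$$

For a signed measure $b$ of total mass zero, let $\|b\|$ be the maximum of $\sum_sb(s)f(s)$ over functions $f$ that are 1-Lipschitz for the Hamming distance. By Kantorovich duality, $\|p-p'\|$ is the Wasserstein distance between $p$ and $p'$, and $\|Lp\|$ is the cost of the cheapest flow that cancels unit-rate noise acting on $p$. We prove that every nonuniform $p$ satisfies

$$D(p)\le\|Lp\|\;g\!\left(\frac{\mathcal F(p)}{\|Lp\|}\right). \qquad (9)$$

Equality holds for independent bits of which some share a common bias and the rest are uniform. The function $g$ is therefore optimal at every argument.

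Using $g(x)\le x/4$ recovers the modified logarithmic Sobolev inequality[10]. If $p$ is uniform on a set $E$ with edge boundary $\partial E$, then $\|Lp\|\le|\partial E|/|E|$, and $g\le\ln2$ recovers the edge-isoperimetric inequality[11] $|\partial E|\ge|E|\log_2(2^M/|E|)$.

The difficulty is that the cheapest flow need not retrace the noise currents, so its cost is not a sum of single-bit terms. We overcome this with a coupling property. Any two distributions $p,p'$ on the hypercube have a coupling $(S,S')$ that minimizes the expected Hamming distance and also satisfies

$$H(S')-H(S)\le\sum_i\big[H(S_i'\mid S_{-i})-H(S_i\mid S_{-i})\big]. \qquad (10)$$

Here $S_{-i}$ denotes all bits of $S$ except the $i$th. Both entropies in each summand are conditioned on the same variables, which reduces the comparison to one bit.

The closest earlier estimate is the Wasserstein continuity of entropy for distributions with uniformly bounded conditional log-odds, due to Polyanskiy and Wu[12]. Equation (10) extends it to arbitrary distributions. Discrete entropy–transport–information (HWI) inequalities have been obtained with weak transport costs[13] and with the Wasserstein distance to the uniform law[14]. Equation (9) involves the maintenance flow instead. Its form resembles the Gaussian inequality between entropy, Stein discrepancy and Fisher information[15], which is also proved by interpolation along the noise semigroup.

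## Physical scope and implications

Two assumptions are essential. The noise must continue regardless of repair, so passive memories protected by energy barriers are not covered. The decoder must read the noisy register alone. The auxiliary variables are otherwise unrestricted, and even a noiseless copy of the message inside the controller cannot lower equation (3).

Traffic here is an expected count of changes to register bits. It excludes reads and the internal operations of the controller. The attaining rule is nonlocal, and its hardware cost is not included. Equation (3) is therefore exact for the effective Markov model, and is a lower bound for any more detailed implementation within the model class. We have not determined the frontier for asymmetric noise, or for collective repair with a separate rate cap on each cell.

# Methods

## Reduction to the register

We take bits to be $\pm1$ and transition rates to be integrable on $[0,\tau]$. Condition on a value of $X$, and let $p_t$ be the law of $S_t$. Let $G_t(s,s')$ be the repair flux from $s$ to $s'$, summed over auxiliary states and channels. With $\operatorname{dist}$ denoting Hamming distance, the master equation gives

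$$\dot p_t=\lambda Lp_t+b_t,\qquad \|b_t\|\le\sum_{\{s,s'\}}\operatorname{dist}(s,s')\,\big|G_t(s,s')-G_t(s',s)\big|. \qquad (11)$$

Let $J$ be the last sum integrated over time and averaged over $X$. Replacing the difference of fluxes by their sum gives $N$, so $J\le N$.

The entropy flow to the medium is linear in the distribution, and the generator is common to all messages. The mean conditional entropy production therefore obeys $\Sigma_{Z|X}=\Sigma_Z+I(X;Z_0)-I(X;Z_\tau)\le\Sigma_Z+K\ln2$, as in Ref. 5. By the log-sum inequality, the noise channels contribute to $\Sigma_{Z|X}$ at least

$$\Sigma_{\rm noise}=\lambda\,\mathbb E_X\int_0^\tau\mathcal F(p_t)\,dt.$$

Similarly, a pair of configurations with repair fluxes $G$ and $G'$ contributes at a rate of at least $2|G-G'|\operatorname{artanh}\big(|G-G'|/(G+G')\big)$. Multiply this by $\operatorname{dist}(s,s')/\ell\le1$. Then apply Jensen's inequality to the convex function $z\operatorname{artanh}z$, with weights $\operatorname{dist}(s,s')(G+G')$, as in the derivation of speed limits[8,9]. The result is

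$$\Sigma_Z+K\ln2\ \ge\ \Sigma_{\rm noise}+\frac{2J}{\ell}\operatorname{artanh}\frac JN. \qquad (12)$$

The last term is omitted if $\ell=\infty$ or $N=0$.

## Single-bit functions

For a bias $n\in[-1,1]$, define the even convex functions

$$d(n)=\int_0^n\operatorname{artanh}z\,dz,\qquad \phi(n)=2n\operatorname{artanh}n.$$

A bit of mean $n$ has entropy $\ln2-d(n)$. For $S\sim p$, put $n_i=\mathbb E[S_i\mid S_{-i}]$ and $\langle\psi\rangle_p=\sum_i\mathbb E\,\psi(n_i)$. Then $\mathcal F(p)=\langle\phi\rangle_p$. If $n=1-2q=\tanh(x/2)$, we have

$$d(n)=n\,g(x),\qquad\phi(n)=nx,\qquad j(q)=\frac{\ln2}{g(x)}. \qquad (13)$$

Differentiating equation (6) gives

$$g'(x)=\frac12\int_0^1\frac{y(1-n^2)}{1-y^2n^2}\,dy,$$

which is positive and strictly decreasing in $x>0$. Together with $d(1)=\ln2$, this proves the stated properties of $g$ and $j$.

## Entropy under an optimal coupling

We prove equation (10) using the Brenier–McCann theorem (Ref. 16, Theorems 2.12 and 4.8). For compactly supported probability densities $f,f'$ on $\mathbb R^M$, it provides a finite convex function $\chi$ whose gradient $T$ carries $f$ to $f'$ with minimum mean squared displacement. Moreover, $f(z)=f'(T(z))\det\nabla^2\chi(z)$ for $f$-almost every $z$, where $\nabla^2\chi$ is the Alexandrov Hessian. This identity is a standard route to continuous entropy inequalities[17].

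Fix $0<\epsilon<1/2$. Obtain $f$ and $f'$ by spreading each atom of $p$ and $p'$ uniformly over the cube of side $2\epsilon$ centred on it. Let $U\sim f$, and take coordinatewise signs $S=\operatorname{sgn}U$ and $S'=\operatorname{sgn}T(U)$. These have laws $p$ and $p'$, and $\det\nabla^2\chi(U)=p(S)/p'(S')$ almost surely. The Hessian is positive semidefinite, so Hadamard's determinant inequality gives

$$H(S')-H(S)=\mathbb E\ln\det\nabla^2\chi(U)\le\mathbb E\sum_i\ln\partial_i^2\chi(U).$$

Fix $i$ and condition on $U_{-i}$, which determines $S_{-i}$. The conditional density of $U_i$ at a point $z$ within $\epsilon$ of $\pm1$ is $k(z)=\Pr(S_i=\operatorname{sgn}z\mid S_{-i})/(2\epsilon)$. Define a second probability density by $\tilde k(z)=\Pr(S_i'=\operatorname{sgn}z\mid S_{-i})/(2\epsilon)$ on the same two intervals, and zero elsewhere.

Along a line in direction $i$, the right derivative of $\chi$ is nondecreasing. It equals $T_i$ and has derivative $\partial_i^2\chi$ wherever the Hessian exists, hence almost everywhere on almost every line. The derivative of a nondecreasing function integrates to at most the increment of that function. Applying this on the preimages of the two intervals gives

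$$\mathbb E\left[\frac{\tilde k(T_i(U))\,\partial_i^2\chi(U)}{k(U_i)}\,\middle|\,U_{-i}\right]\le\int_{\mathbb R}\tilde k(T_i)\,\partial_i^2\chi\;dz_i\le\int_{\mathbb R}\tilde k=1.$$

Almost surely, $k(U_i)$ and $\tilde k(T_i(U))$ take values in a finite set of positive numbers. Hence $\ln\partial_i^2\chi(U)$ has an integrable positive part, and Jensen's inequality yields

$$\mathbb E\ln\partial_i^2\chi(U)\le\mathbb E\ln k(U_i)-\mathbb E\ln\tilde k(T_i(U))=H(S_i'\mid S_{-i})-H(S_i\mid S_{-i}).$$

Thus this coupling satisfies equation (10).

It remains to make the coupling optimal. Squared Euclidean distance between vertices is four times their Hamming distance. Adding the same uniform displacement to both sides of an optimal coupling of $p$ and $p'$ shows that $\mathbb E|U-T(U)|^2\le4\|p-p'\|$. The triangle inequality in $L^2$ then gives

$$\sqrt{\mathbb E\operatorname{dist}(S,S')}\le\sqrt{\|p-p'\|}+\epsilon\sqrt M.$$

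Let $\epsilon\downarrow0$ along a sequence on which the law of $(S,S')$ converges. The limit is an optimal coupling. It satisfies equation (10) because conditional entropies on a finite space are continuous.

## Entropy–transport estimate

For $0\le\mu<1$, let $\psi_\mu(n)=0$ when $|n|\le\mu$, and otherwise let

$$\psi_\mu(n)=d(n)-d(\mu)-d'(\mu)\big(|n|-\mu\big).$$

This function is even, convex, nonnegative and continuously differentiable on $(-1,1)$. The difference $d-\psi_\mu$ is Lipschitz with constant $d'(\mu)$. Therefore $d(n)-d(n')\le\psi_\mu(n)+d'(\mu)|n-n'|$ for all $n,n'\in[-1,1]$.

In the coupling of equation (10), put $n_i'=\mathbb E[S_i'\mid S_{-i}]$. The $i$th summand equals $\mathbb E[d(n_i)-d(n_i')]$, and $\mathbb E|n_i-n_i'|\le2\Pr(S_i\ne S_i')$. Summing gives, for all $p$ and $p'$,

$$D(p)-D(p')\le2d'(\mu)\,\|p-p'\|+\langle\psi_\mu\rangle_p. \qquad (14)$$

If every $|n_i|\le\mu$, the remainder vanishes and we recover the estimate of Ref. 12.

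We also need two properties of the noise semigroup $P_t=e^{\lambda tL}$. With $y=e^{-2\lambda t}$, for any $b$ of mass zero and any convex $\psi$,

$$\|P_tb\|\le y\|b\|,\qquad\langle\psi\rangle_{P_tp}\le\langle\psi(y\,\cdot)\rangle_p. \qquad (15)$$

For the first, realize the noise by resetting each bit to a uniform value at rate $2\lambda$. Two configurations receiving the same resets retain each disagreement with probability $y$, so $P_t$ contracts Lipschitz constants by that factor. For the second, let $\tilde S$ be the noisy version of $S$. Then $\mathbb E[\tilde S_i\mid\tilde S_{-i}]=y\,\mathbb E[n_i\mid\tilde S_{-i}]$, and conditional Jensen applies.

## Summation over noise levels and the traffic floor

Consider any path of distributions with $\dot p_t=\lambda Lp_t+b_t$. Let $\pi$ be the uniform law, set $p_t=\pi$ for $t<0$, and define

$$\mathcal T=\|p_0-\pi\|+\int_0^\tau\|b_t\|\,dt.$$

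Fix $n_0\in(0,1]$ and $\theta\in(0,1)$, and define the lag $\delta$ by $\theta=e^{-2\lambda\delta}$. For $t\ge0$, variation of constants gives

$$p_t-P_\delta p_{t-\delta}=\mathbf 1_{t<\delta}\,P_t(p_0-\pi)+\int_{\max(0,t-\delta)}^tP_{t-t'}b_{t'}\,dt'.$$

By equation (15) and Fubini's theorem,

$$\int_0^\tau\|p_t-P_\delta p_{t-\delta}\|\,dt\le\mathcal T\int_0^\delta e^{-2\lambda t}dt=\frac{1-\theta}{2\lambda}\,\mathcal T. \qquad (16)$$

For $k\ge0$, put $\mu_k=\theta^{k+1}n_0$ and $\mathcal D_k=\lambda\int_0^\tau D(P_{k\delta}p_t)\,dt$. Apply equation (14), with threshold $\mu_k$, to $P_{k\delta}p_t$ and $P_{(k+1)\delta}p_{t-\delta}$. Since $D\ge0$ and $D(\pi)=0$, we have $\lambda\int_0^\tau D(P_{(k+1)\delta}p_{t-\delta})\,dt\le\mathcal D_{k+1}$. Equations (15) and (16) therefore give

$$\mathcal D_k-\mathcal D_{k+1}\le(1-\theta)\theta^kd'(\mu_k)\,\mathcal T+\lambda\int_0^\tau\big\langle\psi_{\mu_k}(\theta^k\,\cdot)\big\rangle_{p_t}dt.$$

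As $k\to\infty$, $\mathcal D_k\to0$. Summing over $k$ yields

$$\lambda\int_0^\tau D(p_t)\,dt\le\alpha_\theta\mathcal T+\lambda\int_0^\tau\langle\Gamma\rangle_{p_t}\,dt, \qquad (17)$$

where

$$\alpha_\theta=(1-\theta)\sum_{k\ge0}\theta^kd'(\theta^{k+1}n_0),\qquad\Gamma(n)=\sum_{k\ge0}\psi_{\mu_k}(\theta^kn).$$

The coefficient $\alpha_\theta$ is a lower Riemann sum, of mesh $1-\theta$, for $\int_0^1d'(yn_0)\,dy=d(n_0)/n_0$. It is continuous in $\theta$, tends to zero as $\theta\downarrow0$, and tends to $d(n_0)/n_0$ as $\theta\uparrow1$ by dominated convergence.

The even convex function $\Gamma$ vanishes on $[0,\theta n_0]$, and all its terms are positive beyond that interval. At $n_0$ the series for $\Gamma$ and its derivative telescope:

$$\Gamma(n_0)=d(n_0)-\alpha_\theta n_0,\qquad\Gamma'(n_0)=d'(n_0)-\alpha_\theta. \qquad (18)$$

The second identity is used only for $n_0<1$.

Take $n_0=1$. Then $\langle\Gamma\rangle_p\le M\Gamma(1)=M(\ln2-\alpha_\theta)$, which vanishes as $\theta\uparrow1$. Equation (17) becomes

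$$\lambda\int_0^\tau D(p_t)\,dt\le\mathcal T\ln2. \qquad (19)$$

An independent coupling shows that $\|p_0-\pi\|\le M/2$, so $\mathbb E_X\mathcal T\le J+M/2$ by equation (11). Also $I(X;S_t)\le\mathbb E_XD(p_t)$. Averaging equation (19) over messages proves equation (1).

## Sharp supporting inequalities

Fix $x_0\in(0,\infty)$ and $n_0=\tanh(x_0/2)$. Let $\alpha+\beta x$ be the tangent to $g$ at $x_0$. Strict concavity and monotonicity give $\beta>0$ and $0<\alpha<g(x_0)=d(n_0)/n_0$. By the intermediate value theorem we can choose $\theta$ with $\alpha_\theta=\alpha$. We claim that $Q=\beta\phi-\Gamma$ is then nonnegative.

By equation (13), $\alpha n+\beta\phi(n)-d(n)=n[\alpha+\beta x-g(x)]$, which has a double zero at $n_0$. Comparison with equation (18) gives $Q(n_0)=Q'(n_0)=0$.

On $(0,\theta n_0]$ we have $Q=\beta\phi>0$. On $(\theta n_0,1)$, the formulas $d''(n)=1/(1-n^2)$ and $\phi''(n)=4/(1-n^2)^2$ give

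$$\frac{Q''(n)}{\phi''(n)}=\beta-\frac{1-n^2}4\sum_{k\ge0}\theta^{2k}\,\frac{1-n^2}{1-\theta^{2k}n^2}.$$

The right-hand side is increasing and tends to $\beta$ as $n\uparrow1$. Hence there is $n_1\in[\theta n_0,1)$ such that $Q$ is concave on $[\theta n_0,n_1]$ and convex on $[n_1,1)$.

If $n_0\le n_1$, concavity and the double zero would force $Q(\theta n_0)\le0$, which is false. Thus $n_0>n_1$, and convexity gives $Q\ge0$ on $[n_1,1)$. On $[\theta n_0,n_1]$, $Q$ is concave with nonnegative endpoint values. Finally, $Q$ is even and $Q(1)=\infty$. This proves the claim.

Equation (17) now gives, for every tangent of $g$,

$$\lambda\int_0^\tau D(p_t)\,dt\le\alpha\mathcal T+\beta\lambda\int_0^\tau\mathcal F(p_t)\,dt. \qquad (20)$$

Averaging over messages,

$$\lambda\int_0^\tau I(X;S_t)\,dt\le\alpha\Big(J+\frac M2\Big)+\beta\,\Sigma_{\rm noise}. \qquad (21)$$

For finite $\Sigma_Z$, use $J\le N$ and equation (12), and take $x_0=(\Sigma_Z+K\ln2)/(N+M/2)$. This proves equation (7). For infinite $\Sigma_Z$, equation (7) is equation (1).

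For equation (9), take the constant path $p_t=p$, which has $b_t=-\lambda Lp$. Divide equation (20) by $\lambda\tau$, let $\tau\to\infty$, and choose $x_0=\mathcal F(p)/\|Lp\|$. If $\mathcal F(p)=\infty$, use equation (19) instead.

To check equality, let the bits be independent, with the first $k$ having mean $n>0$ and the rest uniform. Then $D=kd(n)$ and $\mathcal F=k\phi(n)$. Reversing the noise currents shows that $\|Lp\|\le kn$, and the test function $-\sum_{i\le k}s_i/2$ shows that $\|Lp\|\ge kn$. Equality in equation (9) follows from equation (13).

## Dissipation converse and limiting regimes

Take a reliable sequence with budget $a\ge1$ and finite $\liminf\Sigma_Z/(\lambda K\tau)$. Pass to a subsequence that realizes this limit and on which $J/(\lambda K\tau)\to\bar\jmath\le a$ and $\Sigma_{\rm noise}/(\lambda K\tau)\to\bar\sigma<\infty$.

Fano's inequality gives $I(X;S_t)\ge(1-o(1))K\ln2$ uniformly in $t$. Equation (21) then implies $\ln2\le\alpha\bar\jmath+\beta\bar\sigma$ for every tangent. Since $\beta\to0$ as $x_0\to\infty$ and $\alpha\to0$ as $x_0\to0$, both $\bar\jmath$ and $\bar\sigma$ are positive. Choosing $x_0=\bar\sigma/\bar\jmath$ gives

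$$\ln2\le\bar\jmath\;g(\bar\sigma/\bar\jmath). \qquad (22)$$

In particular $\bar\jmath>1$, which excludes finite dissipation at $a=1$.

Define $q\in(0,q_R]$ by $j(q)=\min\{\bar\jmath,j(q_R)\}$. We show that $\bar\sigma\ge j(q)x(q)$.

If $j(q)=\bar\jmath$, equations (13) and (22) give $g(x(q))\le g(\bar\sigma/\bar\jmath)$, and the assertion follows because $g$ is strictly increasing.

Otherwise $q=q_R$, and we use the noise bound of Ref. 5, equation (S10), which is a form of the improved log-Sobolev inequality[18]. It states that $\mathbb E_X\mathcal F(p_t)\ge M\hat\phi\big(I(X;S_t)/M\big)$, where $\hat\phi$ is the increasing convex function defined by $\hat\phi(d(n))=\phi(n)$. The bound follows from $D(p)\le\langle d\rangle_p$ and Jensen's inequality, so it involves no assumption on repair. Since $d(1-2q_R)=R\ln2$, it gives $\bar\sigma\ge\phi(1-2q_R)/R=j(q_R)x(q_R)$.

In both cases equation (12) and $\bar\jmath\ge j(q)$ yield

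$$\liminf\frac{\Sigma_Z}{\lambda K\tau}\ge j(q)x(q)+\frac{2j(q)}\ell\operatorname{artanh}\frac{j(q)}a.$$

For finite $\ell$, finiteness forces $j(q)<a$. For $\ell=\infty$, the boundary case $j(q)=a$ is covered by continuity of $j(q)x(q)$. This proves the lower bound in equation (3).

For equation (4), note that $j-1\sim xe^{-x}/\ln2$ as $q\downarrow0$. Hence

$$x=\ln\frac1{j-1}+\ln\ln\frac1{j-1}+O(1).$$

Every feasible $q$ has $j-1<\varepsilon$ and $a-j<\varepsilon$, which gives the lower estimate. The choice $j=1+\varepsilon/2$ gives the upper estimate.

For equation (5), write $n=1-2q$. The product $jx=\ln2\,\phi(n)/d(n)$ exceeds $4\ln2$ for $n>0$, by comparison of power series, and diverges as $n\uparrow1$. For small $n$,

$$jx=4\ln2+\tfrac23n^2\ln2+O(n^4),\qquad j\sim\frac{2\ln2}n.$$

The minimum tends to $4\ln2$ as $a\to\infty$, so minimizers satisfy $n\to0$ and $j/a\to0$. In this regime the objective exceeds $4\ln2$ by

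$$(1+o(1))\left[\tfrac23n^2\ln2+\frac{8(\ln2)^2}{\ell an^2}\right].$$

Minimization gives $n^4\sim12\ln2/(\ell a)$. Together with $1-h_2(q)\sim n^2/(2\ln2)$, this proves equation (5).

## Reliability and cost of the construction

Write the coded cells as a vector in $\mathbb F_2^m$, with Hamming weight $|\cdot|$. Start them at the message codeword plus a fixed error pattern of weight $\lfloor qm\rfloor$, and start the unused cells uniformly. The rates are invariant under translation by codewords, so it suffices to consider the zero codeword. Below, $C$ and $c$ denote positive constants independent of $m$ and $\tau$. The total jump rate of the coded cells is at most $C\lambda m$ in every state.

Define a reference process by the same rules, with the code replaced by $\{0\}$. Let $W$ be its weight and $w=W/m$. Repairs lower $W$ by $\ell$ at rate

$$u\binom W\ell=\frac{\lambda m}\ell f_+\Big(\frac wq\Big)^\ell+O(\lambda),$$

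and raise it by $\ell$ at rate

$$v\binom{m-W}\ell=\frac{\lambda m}\ell f_-\Big(\frac{1-w}{1-q}\Big)^\ell+O(\lambda).$$

Including noise, the drift of $W$ is $\lambda m\gamma(w)+O(\lambda)$, where

$$\gamma(w)=1-2w-f_+\Big(\frac wq\Big)^\ell+f_-\Big(\frac{1-w}{1-q}\Big)^\ell.$$

Equation (8) gives $\gamma(q)=0$, and $\gamma'\le-2$ on $[0,1]$.

Fix $\eta>0$ and let $Y=W-qm$. For $0<\zeta\le1$, Taylor's formula bounds the generator applied to $\cosh\zeta Y$ by

$$\zeta\big[\lambda m\gamma(w)+O(\lambda)\big]\sinh\zeta Y+C\lambda m\zeta^2\cosh\zeta Y.$$

Choose $\zeta$ small compared with $\eta$. For large $m$, this expression is nonpositive when $|Y|\ge\eta m/2$, and at most $C\lambda me^{\zeta\eta m/2}$ otherwise. Dynkin's formula, stopped when $|Y|$ first reaches $\eta m$, gives

$$\Pr\Big(\sup_{t\le\tau}|w_t-q|\ge\eta\Big)\le C(1+\lambda m\tau)\,e^{-\zeta\eta m/2}. \qquad (23)$$

Call a state $s$ *safe* if every nonzero codeword is at distance greater than $|s|+2\ell$ from it. Zero is then the unique nearest codeword to every state within distance $\ell$ of $s$. The true and reference rates out of a safe state therefore coincide, and the two processes can be coupled to agree until an unsafe state is reached.

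Choose $\eta$ with $q+\eta<1/2$ and $R'<1-h_2(q+\eta)$. Draw a uniformly random $K$-dimensional code, independently of the reference process. Each nonzero vector is a codeword with probability at most $2^{K-m}$. By the volume bound for Hamming balls, a fixed state of weight at most $(q+\eta)m$ is unsafe with probability at most

$$2^{K-m}\,2^{m(h_2(q+\eta)+o(1))}\le e^{-cm}.$$

The reference process visits at most $1+C\lambda m\tau$ states in expectation. Combining this with equation (23), and decreasing $c$ if necessary, there is a code for which the probability of ever reaching an unsafe state is at most $C(1+\lambda m\tau)e^{-cm}$. For polynomial $\lambda\tau$ this vanishes, which proves reliability over the entire interval.

Equation (23) holds for every fixed $\eta>0$. With probability tending to one, the true process therefore follows the reference process with $w_t=q+o(1)$ throughout. Because the rates are bounded by $C\lambda m$, the expected numbers of lowering and raising repairs are $\lambda m\tau(f_\pm+o(1))/\ell$. Hence

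$$\frac N{\lambda K\tau}\to\frac{f_++f_-}{R'}=a.$$

Each lowering repair sends entropy $\ln(u/v)=\ell x(q)+\ln(f_+/f_-)$ to the medium, and each raising repair sends the opposite amount. Symmetric noise sends none. The system entropy changes by at most $M\ln2=o(\lambda K\tau)$. With $j'=(1-2q)/R'$, we obtain

$$\frac{\Sigma_Z}{\lambda K\tau}\to j'\left[x(q)+\frac1\ell\ln\frac{a+j'}{a-j'}\right].$$

As $R'\uparrow1-h_2(q)$, $j'$ tends to $j(q)$. The endpoint $q=q_R$, when feasible, follows by continuity. The case $\ell=\infty$ follows by taking arbitrarily large finite widths. This completes the proof of equation (3).
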